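# Convex scalarization of approximate solutions with variable order structure: sharp bounds for the number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soleimani and Tammer characterized approximate solutions of vector optimization problems with variable order structure by nonlinear functionals, for domination sets which need be neither convex nor cones. We determine how many new objectives must replace the $m\ge 2$ given ones in order to make these functionals convex or sublinear. The new problem must have the same weakly $\epsilon k^0$-minimal (alternatively, weakly $\epsilon k^0$-nondominated) elements in every subset of a given bounded set, for all $\epsilon\ge\epsilon_0$. For $\epsilon_0>0$ and domination sets bounded by uniformly Lipschitz graphs, the worst-case number is exactly $2m$ for convex domination sets and exactly $2m+2$ for pointed convex cones. The second number drops to exactly $2m+1$ if the given sets lie in a common linear half-space. The lower bounds allow arbitrary new objectives. The matching constructions are continuous for convex sets and piecewise continuous for cones. We also find the exact numbers for Hölder graphs. Examples show that no finite number suffices if the graphs are only continuous, or if pointed convex cones are required with $\epsilon_0=0$.

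**Key Words:** Vector optimization, variable order structure, approximate solution, convex scalarization, lower bound.

**Mathematics subject classifications:** 90C29, 90C26, 52A41, 26B35.

## 1 Introduction

In vector optimization with variable order structure, each point of the image space has its own set of dominating directions. Yu [21] introduced such structures with cones, and Bergstresser, Charnes and Yu [4] allowed convex sets. For pointed convex cones, Chen and Yang [7] and Eichfelder [10] characterized optimal elements by versions of the Tammer–Weidner functional [13]. Soleimani and Tammer [19] removed the cone and convexity assumptions and characterized approximate solutions by a family of functionals $\theta_y$. This generality has a cost, since $\theta_y$ is convex only if the domination set is convex, and sublinear only if that set is a convex cone.

Later work treats general domination sets [20], nonconvex scalarizing functionals [6] and variational principles [2]. Durea, Günther, Strugariu and Tammer [9, Proposition 3.7] obtain a convex functional under convexity assumptions on the objective and on the ordering map. These results keep the given objectives. New objectives have been used for other purposes, such as convexifying an efficient frontier [17] and vectorizing set optimization problems [11].

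Here we ask whether a change of objectives can improve the characterizations of [19] to characterizations by convex or sublinear functionals. We map a bounded set $\Omega\subset\mathbb R^m$, $m\geq 2$, into $\mathbb R^N$ and choose a new variable order structure there. For all $\epsilon\ge\epsilon_0$, the weakly $\epsilon k^0$-minimal elements of every subset of $\Omega$ must be preserved. We call this a lift. We know of no earlier bounds on $N$ for this problem.

Suppose that $\epsilon_0>0$ and that the domination sets are bounded by uniformly $\alpha$-Hölder graphs. We prove that the least $N$ which always suffices is
$$\lfloor 2(m-1)/\alpha\rfloor+2\quad\text{for convex sets},\qquad \lfloor 2(m-1)/\alpha\rfloor+4\quad\text{for pointed convex cones}.$$
If the given sets lie in a common linear half-space, the number for cones is $\lfloor 2(m-1)/\alpha\rfloor+3$. The same numbers hold for weakly nondominated elements. The first and the third lower bound already come from one fixed set $D$ with $D+D\subseteq D$. We also show that under the assumptions of [19, Section 5] alone, a convex lift need not exist in any finite dimension.

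Several of our tools are classical. The representation of a function as a supremum of paraboloids belongs to abstract convexity [8]. The polynomials with a double root in Section 4 are modelled on cyclic polytopes [12], and [16] studies a related dimension problem for neighborly embeddings. Lemma 4.1 is in the tradition of [1, 5], and folding is a standard way to construct expanding embeddings of boxes (compare [15]). Lemma 5.1 is a density argument of the kind used for Sard's theorem [3], and Lemma 5.2 uses Minty's parametrization [18].

Section 3 contains the definitions and two examples. We construct lifts in Section 4 and prove the matching lower bounds in Section 5. Section 6 contains the nonexistence results.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. Let $k\in\mathbb R^N\setminus\{0\}$. We call $K\subset\mathbb R^N$ *$k$-admissible* if it is closed, pointed (that is, $K\cap(-K)=\{0\}$), $0\in\partial K$ and $K+(0,\infty)k\subseteq\operatorname{int}K$. These are the standing conditions of [19, Section 5]. The *functional of $K$* is
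$$p(v):=\inf\{s\in\mathbb R\mid v\in sk-K\}.$$
By [14, Theorem 2.3.1] it satisfies
$$p(v)\le s\Leftrightarrow v\in sk-K,\qquad p(v)<s\Leftrightarrow v\in sk-\operatorname{int}K,\qquad p(v+sk)=p(v)+s.\tag{1}$$
In particular $p(0)=0$. Moreover, $p$ is convex if and only if $K$ is convex, and sublinear if and only if $K$ is a convex cone. (In [19, Theorem 4.9], "convex cone" should read "convex set".)

Let $K$ be convex. By (1), the domain of $p$ is open and contains $0$. Hence $p$ is proper and has a subgradient $\ell$ at each point $v$ where it is finite. The last identity in (1) gives $\langle\ell,k\rangle=1$. If $K$ is also a cone, then
$$\langle\ell,v\rangle=p(v)\qquad\text{and}\qquad\langle\ell,\cdot\rangle\le p.\tag{2}$$

We will construct admissible sets from continuous functions $P:\mathbb R^{N-1}\to\mathbb R$ with
$$P(0)=0,\qquad P(\xi)+P(-\xi)>0\quad\text{for }\xi\ne0.\tag{3}$$
For such a function, $\{(\xi,s)\mid s\ge P(-\xi)\}$ is admissible for $k=(0,1)$, and its functional is $p(\xi,s)=s+P(\xi)$. We call it the *set defined by $P$*.

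## 3 Concepts of lifts for approximate solutions with variable order

Let $m=n+1\ge2$ and write $y=(u_y,t_y)\in\mathbb R^n\times\mathbb R$. After a linear change of coordinates, $k^0=(0,1)$.

**Assumption (A1).** The set $\Omega\subset\mathbb R^m$ is nonempty and bounded. For each $y\in\Omega$, the set $C(y)$ is $k^0$-admissible and its functional $\theta_y$ is finite.

Then $\theta_y(u,t)=t+g_y(u)$, where $g_y$ is continuous, and $C(y)$ is the set defined by $g_y$.

**Assumption (A2).** Assumption (A1) holds, $0<\alpha\le1$, and there is $L>0$ with
$$|g_y(u)-g_y(v)|\le L|u-v|^\alpha\qquad\text{for all }y\in\Omega\text{ and }|u-v|\le1.$$

For $\alpha=1$, this means that $C(y)+B\subseteq C(y)$ for one cone $B$ with $k^0\in\operatorname{int}B$. Whenever $\alpha$ is given, we put
$$d:=\lfloor 2n/\alpha\rfloor+1.$$
Thus $d=2m-1$ for $\alpha=1$.

**Assumption (A3).** There is a linear functional $h\neq0$ with $C(y)\subseteq\{h\ge0\}$ for all $y\in\Omega$.

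Assumption (A3) holds if, as in [19, Theorem 6.6], all $C(y)$ lie in an admissible set $D$ with $D+D\subseteq D$. Indeed, suppose that $0$ is a convex combination of points of $\operatorname{int}D$. By openness we can make the weights rational, and clearing denominators gives the contradiction $0\in\operatorname{int}D$. So $0$ can be separated from the convex hull of $\operatorname{int}D$, whose closure contains $D$.

**Definition 3.1** ([19]). *Let Assumption (A1) hold, $S\subseteq\Omega$, $x\in S$ and $\epsilon\ge0$.*

1. *The point $x$ is a weakly $\epsilon k^0$-minimal element of $S$ if $y\notin x-\epsilon k^0-\operatorname{int}C(x)$ for all $y\in S$.*
2. *The point $x$ is a weakly $\epsilon k^0$-nondominated element of $S$ if $y\notin x-\epsilon k^0-\operatorname{int}C(y)$ for all $y\in S$.*

By (1), these conditions read $\theta_x(y-x)\ge-\epsilon$ and $\theta_y(y-x)\ge-\epsilon$ for all $y\in S$. This is the characterization in [19, Theorems 5.3–5.6].

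**Definition 3.2.** *Let Assumption (A1) hold and $\epsilon_0\ge0$. An $\epsilon_0$-lift of $(\Omega,C)$ to $\mathbb R^N$ consists of an injective map $\Phi:\Omega\to\mathbb R^N$, a vector $k\neq0$ and $k$-admissible sets $K(x)$ attached to the points $\Phi(x)$, with the following property. For all $x\in S\subseteq\Omega$ and $\epsilon\ge\epsilon_0$, the point $x$ is weakly $\epsilon k^0$-minimal in $S$ with respect to $C$ if and only if $\Phi(x)$ is weakly $\epsilon k$-minimal in $\Phi(S)$ with respect to $K$.*

*The lift is convex if all $K(x)$ are convex. It is conic if all $K(x)$ are convex cones.*

No regularity of $\Phi$ or of the map $K$ is required. We denote the functional of $K(x)$ by $p_x$.

**Lemma 3.3.** *The data in Definition 3.2 form an $\epsilon_0$-lift if and only if*
$$\min\{p_x(\Phi(y)-\Phi(x)),-\epsilon_0\}=\min\{\theta_x(y-x),-\epsilon_0\}\qquad\text{for all }x,y\in\Omega.\tag{4}$$

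*Proof.* Equation (4) says that $p_x(\Phi(y)-\Phi(x))\ge-\epsilon$ and $\theta_x(y-x)\ge-\epsilon$ are equivalent for every $\epsilon\ge\epsilon_0$. This is sufficient by (1). It is necessary because we may take $S=\{x,y\}$. □

**Remark 3.4.** Lifts for weakly nondominated elements are defined in the same way. They are characterized by (4) with $p_y,\theta_y$ in place of $p_x,\theta_x$. Replacing $\Omega,C,\Phi,K$ by $-\Omega$, $C(-\,\cdot)$, $-\Phi(-\,\cdot)$, $K(-\,\cdot)$ interchanges the two conditions and preserves (A1)–(A3). So all results below on lifts carry over to weakly nondominated elements, with reflected examples.

The following examples will give the lower bounds. Let $e$ be the first unit vector of $\mathbb R^n$ and let $U:=\{u\in\mathbb R^n\mid |u|\le\frac12\}$. Let $\omega$ be continuous, nondecreasing and concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$. Put $b(u):=1-\omega(|u|)$. Our main choice is $\omega_\alpha(\rho):=\min\{\rho,1\}^\alpha$.

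**Example 3.5.** Let $D$ be the set defined by
$$g(u):=\omega(|u|)+b(u-3e),$$
and let $C(y)=D$ for all $y$, with functional $\theta$. We have $g(0)=0$ and $0<g\le2$ elsewhere, so (3) and (A3) hold.

If $|u-v|\le1$, at most one of the two summands differs at $u$ and $v$. Hence $|g(u)-g(v)|\le\omega(|u-v|)$, and (A2) holds for $\omega=\omega_\alpha$. This estimate also gives $g(u+v)\le g(u)+g(v)$ if $|u|\le1$ or $|v|\le1$. Otherwise $g(u)+g(v)\ge2\ge g(u+v)$. Therefore $D+D\subseteq D$.

For integers $i,j\ge0$ and $u,v\in U$, put $x_i(u):=(u+(6i-3)e,4)$ and $y_j(v):=(v+6je,0)$. With the Kronecker symbol $\delta_{ij}$,
$$\theta(y_j(v)-x_i(u))=-3+\delta_{ij}\bigl(1-\omega(|v-u|)\bigr)\le-2.\tag{5}$$

**Example 3.6.** Let $\omega=\omega_\alpha$. With indices $i,j\in\{1,2,3\}$, put
$$g^i(u):=3\omega(|u|)+b(u+2^ie)-5\sum_{j\ne i}b\bigl(u-(2^j-2^i)e\bigr).$$
For each $i$, the three translates of $b$ are centered at distinct nonzero even multiples of $e$. The centers of the two negative terms are not opposite to each other. So if $u$ lies in the open unit ball around one of these two centers, then $g^i(u)\ge-2$ and $g^i(-u)\ge3$. Outside these two balls, $g^i(u)\ge3\omega(|u|)$. Thus $g^i$ satisfies (3).

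For $u\in U$ put $z_i(u):=(u+2^ie,6)$. Choose a Lipschitz partition of unity $\lambda_1,\lambda_2,\lambda_3$ on $\mathbb R^m$ with $\lambda_i=1$ on $z_i(U)$. Let $C(x)$ be the set defined by $\sum_i\lambda_i(x)g^i$. Then (A2) holds on every nonempty bounded set. With $y_0(v)=(v,0)$ we have, for $u,v\in U$ and $j\ne i$,
$$\theta_{z_i(u)}(y_0(v)-z_i(u))=-2-|v-u|^\alpha,\qquad\theta_{z_i(u)}(z_j(u)-z_i(u))=-2.\tag{6}$$

## 4 Scalarization via convex and sublinear functionals

We begin with a continuous map which expands small distances as much as we need.

**Lemma 4.1.** *There are a continuous map $\gamma:\mathbb R^n\to\mathbb R^d$ and $c>0$ such that*
$$|\gamma(u)-\gamma(v)|^2\ge c\min\{1,|u-v|\}^\alpha\qquad\text{for all }u,v\in\mathbb R^n.$$

*Proof.* We first fold a strip. For $T\ge2$ put $H:=2T-\pi$. Join consecutive segments $\{4i\}\times[-H,H]$, $i\in\mathbb Z$, alternately above and below by semicircles of radius $2$. One segment and one semicircle together have length $4T$. Parametrize this curve by arc length as $\Gamma(s)$, so that the $i$-th segment starts at $s=4Ti$. Let $\nu(s)$ be a continuous unit normal.

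The map $(s,w)\mapsto\Gamma(s)+w\nu(s)$ sends $\mathbb R\times[-1,1]$ onto a chain of rectangles and half annuli. It is bi-Lipschitz on each piece with an absolute constant. The same holds on two adjacent pieces, as one sees by passing through the projection of the point in the rectangle onto the common edge. Nonadjacent pieces have distance at least $1$. The first coordinate differs from $s/T$ by at most $5$, and the second has modulus at most $H+3\le2T$. Halving the second coordinate gives a map $S:\mathbb R\times[-1,1]\to\mathbb R\times[-T,T]$ with
$$\kappa_0^{-1}\min\{1,|a-a'|\}\le|S(a)-S(a')|\le\kappa_0|a-a'|,$$
where $\kappa_0\ge1$ is absolute. These inequalities also hold for $WS(\cdot/W)$ with $W\ge1$, and for its extension by the identity to further coordinates.

Let $Z:=\mathbb R^n\times[-1,1]^{d-n}$. For $i=1,\dots,n$ in turn, and for each $j=n+1,\dots,d$, apply $T^{i-1}S(\cdot/T^{i-1})$ to the coordinates $i$ and $j$. The last $d-n$ coordinates end in $[-T^n,T^n]$. Each of the first $n$ is divided by $T^{d-n}$, up to an error of at most $5dT^n$. Multiplying the result by $T^{-n}$, we obtain $F:Z\to Z$ with
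$$\frac{\min\{1,|a-a'|\}}{\kappa T^n}\le|F(a)-F(a')|\le\frac{\kappa|a-a'|}{T^n},\qquad|F(u,w)-(T^{-d}u,0)|\le\kappa,$$
where $\kappa\ge1$ does not depend on $T$. Since $d\alpha/2>n$, we can fix $T$ with $\kappa T^{-n}\le\frac12$ and $\kappa T^n\le T^{d\alpha/2}$.

The maps $\gamma_j(u):=F^j(T^{dj}u,0)$ satisfy $|\gamma_{j+1}-\gamma_j|\le2^{-j}\kappa$. They converge uniformly to a continuous map $\gamma$ with
$$|\gamma(u)-(u,0)|\le2\kappa,\qquad\gamma(u)=F^j(\gamma(T^{dj}u))\quad(j\ge0).$$
For $u\ne v$, take the least $j\ge0$ with $T^{dj}|u-v|\ge4\kappa+1$. Then $|\gamma(T^{dj}u)-\gamma(T^{dj}v)|\ge1$, and so
$$|\gamma(u)-\gamma(v)|^2\ge(\kappa T^n)^{-2j}\ge T^{-dj\alpha}.$$
Either $j=0$ or $T^{-dj}>T^{-d}|u-v|/(4\kappa+1)$. In both cases the claim follows. □

In the rest of this section, Assumption (A2) holds. Put $G_x(y):=g_x(u_y-u_x)$. Then $G_x(x)=0$ and
$$\theta_x(y-x)=t_y-t_x+G_x(y).$$
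Since $\Omega$ is bounded, subdividing segments gives a constant $L_1>0$ for which the first inequality below holds. After multiplying $\gamma$ by a constant and writing $\gamma_y:=\gamma(u_y)$, we have
$$|G_x(z)-G_x(y)|\le L_1|u_z-u_y|^\alpha\le|\gamma_z-\gamma_y|^2\qquad(x,y,z\in\Omega).\tag{7}$$

**Theorem 4.2.** *Let Assumption (A2) hold. Then $(\Omega,C)$ has a convex $0$-lift to $\mathbb R^{d+1}$ with*
$$p_x(\Phi(y)-\Phi(x))=\theta_x(y-x)\qquad\text{for all }x,y\in\Omega.$$
*The map $\Phi$ is continuous and depends only on $\Omega$, $L$ and $\alpha$.*

*Proof.* Put $\Phi(z):=(\gamma_z,\ t_z-2|\gamma_z|^2)$. This map is injective by (7). For $x\in\Omega$ and $\xi\in\mathbb R^d$, let
$$H_x(\xi):=|\xi|^2+\sup_{y\in\Omega}\bigl\{G_x(y)+2\langle\gamma_y,\xi\rangle-|\gamma_y|^2\bigr\}.$$
This function is finite and strictly convex. At $\xi=\gamma_z$, the expression in braces equals $G_x(y)-|\gamma_z-\gamma_y|^2+|\gamma_z|^2$. By (7) it is largest for $y=z$. Hence $H_x(\gamma_z)=G_x(z)+2|\gamma_z|^2$.

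By strict convexity, $P_x(\xi):=H_x(\gamma_x+\xi)-H_x(\gamma_x)$ satisfies (3). The set $K(x)$ defined by $P_x$ is convex, and $p_x(\Phi(z)-\Phi(x))=t_z-t_x+G_x(z)$. □

For cones, every supporting affine function must in addition vanish at $\Phi(x)$. We achieve this with an auxiliary function $\tau$ which separates each point from the points dominating it.

**Lemma 4.3.** *Let Assumption (A2) hold, $\epsilon_0>0$, $r\in\{1,2\}$ and $A\ge0$. Suppose that $w:\Omega\to\mathbb R^q$ and $\tau:\Omega\to\mathbb R$ are bounded and that, for all $x,y,z\in\Omega$:*

*(a) $L_1|u_z-u_y|^\alpha\le|w_z-w_y|^2+A(\tau_z-\tau_y)^2$;*

*(b) $\theta_x(z-x)<-\epsilon_0$ implies $(\tau_x-\tau_z)^r\ge2^r$;*

*(c) $|\tau_x-\tau_y|<1$ implies $|t_x-t_y|\le\epsilon_0$.*

*Put $M:=L_1(\operatorname{diam}\Omega)^\alpha+(\operatorname{diam}w(\Omega))^2$ and $\Lambda:=M+A+1$. Then*
$$\Phi(z):=\bigl(w_z,\ \tau_z,\dots,\tau_z^{r+1},\ t_z-|w_z|^2-(-1)^r\Lambda\tau_z^{r+2}\bigr)$$
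*is the map of a conic $\epsilon_0$-lift to $\mathbb R^{q+r+2}$.*

*Proof.* Write $\Phi=(\Psi,\varphi)$, where $\varphi$ is the last coordinate. By (a), $\Phi$ is injective. Fix $x\in\Omega$ and let
$$\Delta:=\{z\in\Omega\mid\theta_x(z-x)<-\epsilon_0\}.$$
For each $y\in\Omega$ we define a function $a_y$ on $\Omega$.

1. If $|\tau_x-\tau_y|\ge1$, put $c_y:=(G_x(y)-|w_x-w_y|^2)/(\tau_x-\tau_y)^2$ and
$$a_y(z):=t_z-t_x+G_x(y)-|w_z-w_y|^2-(\tau_z-\tau_y)^2\bigl[\Lambda(\tau_x-\tau_z)^r+c_y\bigr].$$
Then $|c_y|\le M$, $a_y(x)=0$ and $a_y(y)=\theta_x(y-x)$. For $z\in\Delta$, the square bracket is at least $A$ by (b). So (a) and (7) give $a_y(z)\le\theta_x(z-x)$.

2. If $|\tau_x-\tau_y|<1$, put
$$a_y(z):=t_z-t_x-\langle w_z-w_x,w_z-w_y\rangle-\Lambda(\tau_z-\tau_y)^2(\tau_x-\tau_z)^r.$$
Then $a_y(x)=0$, and $a_y(y)=t_y-t_x\ge-\epsilon_0$ by (c). For $z\in\Delta$, condition (b) gives $|\tau_z-\tau_y|\ge1$. The choice of $\Lambda$ then yields $a_y(z)\le\theta_x(z-x)-1$.

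In both cases $a_y-\varphi$ is an affine function of $\Psi$, with coefficients bounded uniformly in $y$. Since $a_y(x)=0$, there is a bounded family of vectors $\zeta_y$ with
$$a_y(z)=\varphi(z)-\varphi(x)+\langle\zeta_y,\Psi(z)-\Psi(x)\rangle.$$
Choose $\eta>0$ with $\eta\operatorname{diam}\Psi(\Omega)\le1$ and put
$$P_x(\xi):=\max\Bigl\{\sup_{y\in\Omega}\langle\zeta_y,\xi\rangle,\ \langle\zeta_x,\xi\rangle+\eta|\xi|\Bigr\}.$$
This function is finite and sublinear, and $P_x(\xi)+P_x(-\xi)\ge2\eta|\xi|$. So it defines an admissible convex cone $K(x)$, and
$$p_x(\Phi(z)-\Phi(x))=\max\Bigl\{\sup_{y\in\Omega}a_y(z),\ a_x(z)+\eta|\Psi(z)-\Psi(x)|\Bigr\}.$$
For $z\in\Delta$, every term on the right is at most $\theta_x(z-x)$, where we use case 2 for $a_x$. By (b), the choice $y=z$ belongs to case 1 and gives equality. For $z\notin\Delta$, the right side is at least $a_z(z)\ge-\epsilon_0$. This proves (4). □

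**Theorem 4.4.** *Let Assumption (A2) hold and $\epsilon_0>0$.*

1. *There is a conic $\epsilon_0$-lift to $\mathbb R^{d+3}$.*
2. *Under (A3), there is a conic $\epsilon_0$-lift to $\mathbb R^{d+2}$.*
3. *Under (A3), there is a conic $\epsilon_0$-lift to $\mathbb R^{d+3}$ with continuous $\Phi$.*

*In parts 1 and 2, $\Phi$ is continuous on each of finitely many cells, which are cut from $\Omega$ by cubes or slabs.*

*Proof.* Write $\gamma=(\gamma',\sigma)$ with $\gamma'\in\mathbb R^{d-1}$. After a translation, $0\le\sigma_z\le R$ on $\Omega$ for some $R>0$. Given a finite partition of $\Omega$ into cells $\Omega_j$ with integer indices, put
$$w_z:=\gamma'_z,\qquad\tau_z:=3j+\sigma_z/R\qquad(z\in\Omega_j).$$
Values of $\tau$ in different cells differ by at least $2$. Hence $|\sigma_z-\sigma_y|\le R|\tau_z-\tau_y|$ for all $y,z$, and (a) holds with $A=R^2$.

1. Use cubes of diameter $\delta$, where $\delta+L_1\delta^\alpha\le\epsilon_0$. Within one cell we have $\theta_x(z-x)\ge-\epsilon_0$. So (b) holds with $r=2$, and (c) holds as well. Apply Lemma 4.3 with $q=d-1$.

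2. Since $k^0\in\operatorname{int}C(y)$, we can normalize $h(k^0)=1$ and use $h$ as the coordinate $t$. This changes each $g_y$ by the same linear function and preserves (A2). We may therefore assume from the start that $g_y\ge0$. Then $\theta_x(z-x)<-\epsilon_0$ implies $t_z<t_x-\epsilon_0$. For the cells $\Omega_j:=\{z\in\Omega\mid j\epsilon_0\le t_z<(j+1)\epsilon_0\}$, conditions (b) and (c) hold with $r=1$. Apply Lemma 4.3 with $q=d-1$.

3. In the coordinates of part 2, apply Lemma 4.3 with $w_z:=\gamma_z$, $\tau_z:=2t_z/\epsilon_0$, $A=0$, $r=1$ and $q=d$. □

## 5 Lower bounds for the number of objectives

We now show that the dimensions in Theorem 4.2 and in parts 1 and 2 of Theorem 4.4 cannot be reduced. The first lemma includes the borderline case $q=sn$, which we need in order to exclude $N=2m-1$.

**Lemma 5.1.** *Let $s>1$, let $q$ be an integer with $0\le q\le sn$, and let $E\subseteq\mathbb R^q$. If $f:E\to\mathbb R^n$ satisfies $|f(a)-f(a')|\le\kappa|a-a'|^s$ for some $\kappa>0$, then $f(E)$ has Lebesgue measure zero.*

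*Proof.* The map extends to the closure of $E$ with the same estimate. So we may assume that $E$ is compact and $\kappa=1$. Subsets of $E$ with zero $sn$-dimensional Hausdorff measure have null images. This settles the case $q<sn$.

Let $q=sn$, fix an integer $J\ge1$, and let $a$ be a density point of $E$. For all small $\rho$, every point of the ball $B(a,\rho)$ is within $\rho/J$ of $E$. Hence each $a'\in E\cap B(a,\rho)$ can be joined to $a$ by $J$ steps in $E$, each of length at most $3\rho/J$. Therefore
$$|f(a')-f(a)|\le3^sJ^{1-s}\rho^s.$$
So $f(E\cap B(a,\rho))$ has measure at most $cJ^{(1-s)n}\rho^q$, where $c$ depends only on $n$ and $s$.

By Vitali's covering theorem, countably many disjoint balls of this kind, with radii $\rho_i\le1$, cover almost all of $E$. The remainder has a null image, and $\sum_i\rho_i^q$ is bounded independently of $J$. Letting $J\to\infty$ proves the claim. □

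The next lemma shows that each dimension of freedom in the choice of supporting functionals costs one more objective.

**Lemma 5.2.** *Let $\phi:U\to\mathbb R^N$ be any map, $k\in\mathbb R^N\setminus\{0\}$, $c>0$, and let $r\ge0$ be an integer. For $u\in U$, consider the convex set*
$$\mathcal N(u):=\{\ell\mid\langle\ell,k\rangle=1,\ \ \langle\ell,\phi(v)-\phi(u)\rangle\le-c|v-u|^\alpha\ \text{ for all }v\in U\}.$$
*If $N\le d+r$, then the set of $u$ for which $\mathcal N(u)$ contains $r+1$ affinely independent points has measure zero.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $k^\perp$, which we identify with $\mathbb R^{N-1}$. The convex set $V(u):=\Pi(\phi(u)+\mathcal N(u))$ has the same dimension as $\mathcal N(u)$. Let $\ell\in\mathcal N(u)$ and $\ell'\in\mathcal N(v)$. Then $\ell-\ell'\in k^\perp$, and adding the two defining inequalities gives
$$\langle\ell-\ell',\Pi(\phi(u)-\phi(v))\rangle\ge2c|u-v|^\alpha.$$
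Since $|\xi+\xi'|^2\ge4\langle\xi,\xi'\rangle$, it follows that
$$|a-a'|^2\ge8c|u-v|^\alpha\qquad\text{for all }a\in V(u),\ a'\in V(v).\tag{8}$$

If $V(u)$ is nonempty and has dimension at least $r$, its projection onto some $r$ coordinates has nonempty interior. So $V(u)$ meets one of the countably many affine subspaces $H$ obtained by fixing $r$ coordinates at rational values. For $r=0$, we take $H=\mathbb R^{N-1}$. Each such $H$ has dimension $N-1-r\le d-1\le2n/\alpha$.

By (8), the rule $f(a):=u$ for $a\in V(u)\cap H$ defines a map on a subset of $H$ to which Lemma 5.1 applies with $s=2/\alpha$. The set in question is therefore covered by countably many null sets. □

**Theorem 5.3.** *Let $C\equiv D$ be as in Example 3.5 with $\omega=\omega_\alpha$. Let $\Omega=[-R,R]^m$ with $R\ge6d+13$, and let $0\le\epsilon_0\le1$.*

1. *Every convex $\epsilon_0$-lift to $\mathbb R^N$ has $N\ge d+1$.*
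2. *Every conic $\epsilon_0$-lift to $\mathbb R^N$ has $N\ge d+2$.*

*Proof.* Consider a convex lift. By (4), it preserves the values in (5). For $0\le i,j\le d+2$ and $u\in U$, let $\ell_{ij}(u)$ be a subgradient of $p_{x_i(u)}$ at $\Phi(y_j(u))-\Phi(x_i(u))$. The subgradient inequality gives
$$\langle\ell_{ij}(u),\Phi(y_j(v))-\Phi(y_j(u))\rangle\le-\delta_{ij}\,\omega(|v-u|)\qquad(v\in U).\tag{9}$$
Let $\mathcal N_j(u)$ be the set in Lemma 5.2 for $\phi=\Phi\circ y_j$ and $c=\frac12$. By (9), it contains $\ell_{jj}(u)$ and all midpoints $\frac12(\ell_{ij}(u)+\ell_{jj}(u))$.

1. Every $\mathcal N_0(u)$ is nonempty. Lemma 5.2 with $r=0$ gives $N\ge d+1$.

2. Suppose that the lift is conic and $N\le d+1$. By Lemma 5.2 with $r=1$, there is $u\in U$ for which all the sets $\mathcal N_j(u)$ are singletons. We omit $u$ from the notation. Then $\ell_{ij}=\ell_{jj}$ for all $i,j$, so (2) and (5) give
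$$\langle\ell_{jj},\Phi(y_j)-\Phi(x_i)\rangle=-3+\delta_{ij}.$$
Subtracting the equation for $i=0$, we obtain
$$\langle\ell_{jj},\Phi(x_0)-\Phi(x_i)\rangle=\delta_{ij}\qquad(1\le i,j\le d+2).$$
Thus $\mathbb R^N$ contains $d+2$ linearly independent vectors, a contradiction. □

Without Assumption (A3), three points can dominate one another. This forces one further objective.

**Theorem 5.4.** *Let $C$ be as in Example 3.6, $\Omega=[-9,9]^m$ and $0\le\epsilon_0\le1$. Then every conic $\epsilon_0$-lift to $\mathbb R^N$ has $N\ge d+3$.*

*Proof.* By (4), the lift preserves the values in (6). Put $\phi:=\Phi\circ y_0$, fix $u\in U$, and let $v_i:=\Phi(z_i(u))-\phi(u)$. Let $\ell_i$ be a subgradient of $p_{z_i(u)}$ at $-v_i$. The first identity in (6) shows that $\ell_i\in\mathcal N(u)$, with $c=1$. By (2) and (6),
$$\langle\ell_i,v_i\rangle=2,\qquad\langle\ell_i,v_j-v_i\rangle\le-2\quad(j\ne i).$$
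Hence $\langle\ell_j,v_j\rangle=2$, while $\langle\ell_i,v_j\rangle\le0$ for $i\ne j$. So none of $\ell_1,\ell_2,\ell_3$ lies in the convex hull of the other two, and they are affinely independent. This holds for every $u\in U$. Lemma 5.2 with $r=2$ gives $N\ge d+3$. □

Together with Section 4, these bounds give the principal result.

**Corollary 5.5.** *Let $m\ge2$, $0<\alpha\le1$ and $\epsilon_0>0$.*

1. *The least $N$ such that every pair $(\Omega,C)$ satisfying (A2) has a convex $\epsilon_0$-lift to $\mathbb R^N$ is $d+1$. This also holds for $\epsilon_0=0$.*
2. *The least $N$ such that every pair satisfying (A2) and (A3) has a conic $\epsilon_0$-lift to $\mathbb R^N$ is $d+2$.*
3. *The least $N$ such that every pair satisfying (A2) has a conic $\epsilon_0$-lift to $\mathbb R^N$ is $d+3$.*

*For $\alpha=1$, these numbers are $2m$, $2m+1$ and $2m+2$.*

*Proof.* Combine Theorems 4.2, 4.4, 5.3 and 5.4. For $\epsilon_0>1$, dilate the examples by the factor $\epsilon_0$. □

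The obstruction persists in quantitative form if an error $\eta$ is allowed. When $N-1<2n/\alpha$, the size of the new objectives or the Lipschitz constant of the functionals must grow like a negative power of $\eta$.

**Theorem 5.6.** *Let $\theta$ be as in Example 3.5 with $\omega=\omega_\alpha$, and let $\Omega=[-4,4]^m$, $N\ge2$, $R_1,R_2>0$ and $0<\eta\le\frac13$. Let $\Phi=(\Psi,\varphi):\Omega\to\mathbb R^{N-1}\times\mathbb R$ satisfy $|\Psi|\le R_1$. Let $p_x(\xi,s)=s+P_x(\xi)$, where each $P_x$ is convex and $R_2$-Lipschitz. Suppose that*
$$|p_x(\Phi(y)-\Phi(x))-\theta(y-x)|\le\eta\qquad\text{whenever }x,y\in\Omega\text{ and }\theta(y-x)\le-2.$$
*Then $R_1R_2\ge c\,\eta^{\,1-2n/(\alpha(N-1))}$, where $c>0$ depends only on $n$, $N$ and $\alpha$.*

*Proof.* For $u\in U$, let $(\zeta_u,1)$ be a subgradient of $p_{x_0(u)}$ at $\Phi(y_0(u))-\Phi(x_0(u))$, and put $\psi_u:=\Psi(y_0(u))$. Inequality (9) for $i=j=0$ now holds with an error of $2\eta$. Adding it for $(u,v)$ and $(v,u)$ gives
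$$\langle\zeta_u-\zeta_v,\psi_u-\psi_v\rangle\ge2|u-v|^\alpha-4\eta.$$
Choose $J\ge\max\{2,c_1\eta^{-n/\alpha}\}$ points of $U$ which pairwise satisfy $|u-v|^\alpha\ge3\eta$. The corresponding points $\zeta_u/R_2+\psi_u/R_1$ lie in the ball of radius $2$ in $\mathbb R^{N-1}$. As in (8), their squared distances are at least $8\eta/(R_1R_2)$. By comparison of volumes, two of them have distance at most $c_2J^{-1/(N-1)}$. The constants $c_1,c_2>0$ depend only on $n$, $N$ and $\alpha$, and the claim follows. □

## 6 Order structures without finite-dimensional lifts

In this section, we show that two hypotheses of Section 4 cannot be dropped. The first is the Hölder condition.

**Theorem 6.1.** *For every $m\ge2$, there is a $k^0$-admissible set $D\subset\mathbb R^m$ with $D+D\subseteq D$ and with a finite, uniformly continuous functional, such that the following holds. For $\Omega=[-4,4]^m$, $C\equiv D$ and $0\le\epsilon_0\le1$, there is no convex $\epsilon_0$-lift to any $\mathbb R^N$.*

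*Proof.* Use Example 3.5 with $\omega:=\sum_{j\ge1}2^{-j}\omega_{1/j}$. A convex lift satisfies (9) for $\ell_{00}$, by the same argument as before. For each $j\ge1$, apply Lemma 5.2 to $\Phi\circ y_0$ with $\alpha=1/j$, $c=2^{-j}$ and $r=0$. All the sets $\mathcal N(u)$ are nonempty, so $N\ge2nj+2$. This cannot hold for every $j$. □

The second hypothesis is $\epsilon_0>0$ in Theorem 4.4. For $\alpha=1$, Example 3.5 has a conic $\epsilon_0$-lift to $\mathbb R^{2m+1}$ for each $\epsilon_0>0$. Nevertheless, no single system of pointed convex cones works for all tolerances.

**Theorem 6.2.** *Let $C\equiv D$ be as in Example 3.5 with $\omega=\omega_1$, and let $\Omega=[-4,4]^m$. Then there is no conic $0$-lift to any $\mathbb R^N$.*

*Proof.* Suppose that there is one. For $s\in I:=[0,\frac12]$, put $y(s):=(se,2s)$, $x(s):=((s-3)e,4)$ and $\phi(s):=\Phi(y(s))$. The values
$$\theta(y(s')-x(s))=2s'-2-|s-s'|$$
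are negative, so the lift preserves them. A subgradient $\ell_s$ of $p_{x(s)}$ at $\phi(s)-\Phi(x(s))$ therefore satisfies
$$\langle\ell_s,\phi(s')-\phi(s)\rangle\le2(s'-s)-|s-s'|.$$
Adding the inequality with $s$ and $s'$ interchanged, we get
$$|\ell_s-\ell_{s'}|\,|\phi(s)-\phi(s')|\ge2|s-s'|.\tag{10}$$

For $s'<s$ we have $\theta(y(s')-y(s))=s'-s<0$. By (4) and (1), $\phi(s)-\phi(s')\in K(y(s))$. This cone is closed, convex and pointed. Hence there is $\mu_s\in\mathbb Q^N$ with $\langle\mu_s,v\rangle\ge|v|$ for all $v\in K(y(s))$.

Split $I$ into countably many sets $E$, on each of which $\phi$ is bounded and $\mu_s$ equals a constant $\mu$. On such a set, $f:=\langle\mu,\phi\rangle$ satisfies
$$|\phi(s)-\phi(s')|\le f(s)-f(s')\qquad(s,s'\in E,\ s'<s).$$
So $f$ extends to a bounded nondecreasing function on $I$, which is differentiable almost everywhere. Thus, up to a null set, $E$ is the union of the sets
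$$E_M:=\{s\in E\mid |f(s)-f(s')|\le M|s-s'|\ \text{ for all }s'\in E\},\qquad M=1,2,\dots.$$
By (10), distinct $s,s'\in E_M$ satisfy $|\ell_s-\ell_{s'}|\ge2/M$. Hence each $E_M$ is countable and each $E$ is null. Then $I$ is null, a contradiction. □

## 7 Conclusions

On bounded sets and for uniformly Lipschitz domination sets, the characterizations in [19] of weakly $\epsilon k^0$-minimal and weakly $\epsilon k^0$-nondominated elements can each be realized by convex functionals with $2m$ objectives. For $\epsilon\ge\epsilon_0>0$, they can be realized by sublinear functionals with $2m+2$ objectives, or with $2m+1$ under Assumption (A3). None of these numbers can be lowered, and in the full generality of [19] no finite number suffices. The lifts make the order structure convex, but they do not make the feasible set convex.

We have not determined the exact dimension of conic lifts when $\Phi$ must be continuous on all of $\Omega$. For Lipschitz structures satisfying (A3) and $\epsilon_0>0$, it is $2m+1$ or $2m+2$ by Theorems 4.4 and 5.3. We also leave open the corresponding question for approximate minimizers, the third solution concept of [19].
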